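\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}

\title{Representation Spectra Under Nearly Function-Preserving Reparameterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalization layers restrict the exact changes of basis of a transformer's
residual stream essentially to orthogonal maps. This suggests that
orthogonally invariant measurements describe the model function. This study
quantifies how that inference fails when function preservation is checked on
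finitely many prompts or to a finite tolerance. Take any pre-normalized
transformer with an untied unembedding, any layer, and any positive target
spectrum that majorizes the layer's nonzero covariance spectrum. A linear
change of hidden coordinates, within the same architecture, reproduces the
target's cumulative variance exactly at least once in every $k$ components.
Logits, attention weights, and neuron activations stay identical on any given
prompts involving $N_0$ normalizations, and logits move by at most $\eps$ on
further prompts involving $N$ normalizations. Here
$k=O(\sqrt{N_0}+\Lambda^2\eps^{-2}\log N+\Lambda^2S)$, where $S$ bounds the
normalizations per prompt and $\Lambda$ is the model's sensitivity to
normalization errors. Width enters only through $\Lambda$. A converse for the
final layer shows that, in the worst case over models, the majorization
condition is necessary, the order $\sqrt{N_0}$ is optimal, and the dependence
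on $\eps$ is optimal up to the logarithm. The main tool is a Schur--Horn
theorem for linear maps that preserve listed norms exactly and every other
fixed norm approximately.
\end{abstract}

\section{Introduction}

Statements about the dimension of a language model's representations often
rest on the covariance spectrum of its hidden states. Such a statement
describes the model function only if other models with the same behavior
would support it too. \citet{karasan} makes this requirement explicit and
shows that column-permutation parallel analysis fails it: a rotation of the
residual stream changes the selected component count. The remedy examined
there is to use orthogonally invariant statistics, such as a score built on
the principal subspace that carries 90\% of the variance.

Under exact equality of functions, that remedy is now well supported.
\citet{konda} proves that a generic LLaMA-style decoder is determined by its
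function on soft tokens, up to symmetries that act on the residual stream by
one orthogonal map and possibly a scale. In practice, however, equality is
checked on finitely many prompts and to a tolerance. The question studied here
is how much of the covariance spectrum such a check determines.

The answer comes from the way normalization constrains a change of
coordinates. An invertible matrix $A$ can be absorbed into every linear map
that reads or writes the residual stream. The only trace left in the forward
pass is that each normalizer sees $|Ah|$ in place of $|h|$. The model therefore
responds to the diagonal of the Gram matrix of its states, whereas a spectral
measurement responds to the eigenvalues. Karasan uses the Schur--Horn theorem
to vary a diagonal while a spectrum stays fixed. Here the roles are reversed.
The difficulty is that one matrix $A$ must serve all layers and all prompts,
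whose states can far outnumber its entries.

The main result applies to every pre-normalized transformer with an untied
unembedding. Any positive spectrum that majorizes the observed nonzero
spectrum can be realized at a resolution of
\begin{equation}\label{eq:intro}
 k=O\bigl(\sqrt{N_0}+\Lambda^2\eps^{-2}\log N+\Lambda^2S\bigr)
\end{equation}
components. The outputs are preserved exactly on prompts involving $N_0$
normalizations, and to tolerance $\eps$ on prompts involving $N$
normalizations, at most $S$ per prompt. The constant $\Lambda$ measures the
response of the original model to relative errors in its normalizers. Width
does not otherwise appear.

There are four contributions.
\begin{itemize}
\item A spectral range theorem for transformers. Theorem~\ref{thm:main} proves
\eqref{eq:intro} without added units, genericity, or assumptions on the
distribution of the states. The term $\Lambda^2S$ disappears under an analytic
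form of the sensitivity condition. Proposition~\ref{prop:sens} controls
$\Lambda$ at fixed depth for norm-bounded and for randomly initialized models.

\item A Schur--Horn theorem with norm constraints. Theorem~\ref{thm:sh} gives
a random linear map that attains a prescribed majorizing spectrum at
resolution $k$. It satisfies any given family of order $k^2$ norm constraints
exactly and distorts every other fixed vector by $O(k^{-1/2})$.

\item Component-count ranges for invariant rules. Corollary~\ref{cor:counts}
shows that the cumulative-variance count can be lowered to any smaller value,
up to $k$. Threshold counts can be moved over an explicit interval, again up
to $k$.

\item A converse against arbitrary competing models of the same width. For
exactly normalized final states that satisfy an anti-concentration condition,
Theorem~\ref{thm:converse} bounds the change in spectrum by the logit error.
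It follows that $k$ cannot in general be $o(\sqrt{N_0})$ or $o(\eps^{-2})$.
\end{itemize}

\section{Related Work}

The result draws on the study of identifiability and on rank reduction for
quadratic constraints.

\subsection{Representation Invariance and Identifiability}

Orthogonal reparameterization of the residual stream, including the reduction
of LayerNorm to RMSNorm, is used for compression by \citet{slicegpt} and as a
test of measurement validity by \citet{karasan}. \citet{murphy} use the fact
that RMSNorm admits only scaled rotations to justify comparing angles across
models. \citet{konda} determines the full symmetry group of a generic decoder
and expressly leaves stability aside.

For the last layer, \citet{roeder} prove identifiability up to a linear map.
\citet{nielsen25} construct models that are close in Kullback--Leibler
divergence but far from linearly related, and \citet{nielsen26} show that
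closeness of logits restores linear similarity. The models constructed here
have close logits and linearly related states, yet their spectra differ.
Theorem~\ref{thm:converse} combines the canonical-correlation argument of
\citet{nielsen26} with the observation of \citet{carlini} that normalization
places logits on an ellipsoid.

\citet{braun} and \citet{theiss} dissociate function from geometry in linear
networks and in overparameterized nonlinear networks. Those constructions use
exact symmetries. Theorem~\ref{thm:main} also applies to models whose exact
symmetries leave the geometry unchanged.

\subsection{Majorization and Rank Reduction}

The Schur--Horn theorem describes the spectra compatible with a given diagonal
\citep{horn,moa}. Extreme-point arguments give solutions of rank $O(\sqrt n)$
to $n$ exact semidefinite constraints \citep{barvinok,pataki}, and
Lemma~\ref{lem:face} adapts that argument to majorization. Random projections
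give approximate solutions of lower rank \citep{jl,syz}.

The closest technique is that of \citet{jain}, who obtains the sharp
Johnson--Lindenstrauss dimension with a matrix version of the walk of
\citet{lm}. The proof of Theorem~\ref{thm:sh} shares three of its devices: a
Brownian motion that keeps the constraints it hits, progress measured by the
It\^o isometry, and geometrically summable errors under halving. The results
above prescribe a rank, whereas Theorem~\ref{thm:sh} prescribes the whole
spectrum. Each step splits a spectral block into several, all of which must be
processed further. The error bound must also hold for vectors unknown to the
construction, because the states of the new model depend on the map being
constructed.

\section{Setup and Theoretical Analysis}

This section first expresses a change of coordinates as a set of normalization
errors. It then constructs maps with prescribed spectra, applies them to
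transformers, and gives the converse.

Vectors are columns, and $|\cdot|$ is the Euclidean norm. On a prompt of
length $T$, a model $\theta$ of width $d$ with $L$ sublayers starts from
embeddings $h_{0,i}\in\R^d$ and computes
\[
 u_{\ell,i}=\frac{h_{\ell,i}}{\rho(h_{\ell,i})},\qquad
 h_{\ell+1,i}=h_{\ell,i}
 +W_\ell F_{\ell,i}(R_\ell u_{\ell,1},\ldots,R_\ell u_{\ell,T})+b_\ell,
 \qquad z_i=Uu_{L,i}.
\]
Here $\rho(h)=(|h|^2+\eps_0)^{1/2}$ with $\eps_0\geq0$, and states are assumed
nonzero if $\eps_0=0$. The maps $F_{\ell,i}$ are arbitrary and locally
Lipschitz. They include attention and gated feed-forward layers. Normalization
gains and the factor $\sqrt d$ are absorbed into the weights, and $U$ is not
tied to the embeddings. The logits $z_i$ are compared in any fixed norm
$\|\cdot\|$. A LayerNorm model has this form on the hyperplane
$\mathbf 1^\perp$, up to a constant added to the logits. For such a model,
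``state'' means the state with its coordinate mean removed.

A \emph{site} $a$ is a triple consisting of a prompt, a layer, and a position.
Thus a prompt has $(L+1)T$ sites, one for each normalization. Write $h_a$ for
the state at $a$ and $\rho_a=\rho(h_a)$. For invertible $A$, the model
$\theta^A$ is obtained by multiplying the embeddings, $W_\ell$, and $b_\ell$
on the left by $A$, and $R_\ell$ and $U$ on the right by $A^{-1}$. It has the
same architecture as $\theta$.

Spectra are listed in decreasing order, and $\lambda(\Gamma)$ denotes the
spectrum of a symmetric matrix $\Gamma$. For $\nu,\mu\in\R^p$, the relation
$\nu\prec\mu$, read as $\mu$ majorizes $\nu$, means that
$\sum_{i\leq j}\nu_i\leq\sum_{i\leq j}\mu_i$ for all $j$, with equality at
$j=p$. An index $j\in\{0,\ldots,p\}$ at which equality holds is a
\emph{contact}. The spectrum $\nu$ \emph{matches $\mu$ at resolution $k$} if
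$\nu\prec\mu$ and consecutive contacts are at most $k$ apart.

Equivalently, $\{1,\ldots,p\}$ splits into intervals $J$ of length at most $k$
with $\nu_J\prec\mu_J$. The entries of $\nu_J$ then lie between the extreme
entries of $\mu_J$. In particular, concatenating such vectors $\nu_J$ always
gives a decreasing vector, and
\begin{equation}\label{eq:l1}
 \|\nu-\mu\|_1\leq k(\mu_1-\mu_p).
\end{equation}

\subsection{Coordinate Changes as Normalization Errors}

Fix a prompt and assign a number $s_a$ to each of its sites. Run the original
model with each normalized state multiplied by $1+s_a$. Denote the resulting
states and logits by $h_a(s)$ and $z_i(s)$. The state $h_a(s)$ depends only on
the entries of $s$ at earlier layers.

\begin{lemma}[Gain Representation]\label{lem:gain}
The states and logits of $\theta^A$ are $Ah_a(s^*)$ and $z_i(s^*)$, where
$s^*$ is determined layer by layer from
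\[
 1+s_a^*=\frac{\rho(h_a(s^*))}{\rho(Ah_a(s^*))}.
\]
If $|Ah_a|=|h_a|$ at every site of the prompt, then $s^*=0$, and the logits and
the arguments of every $F_{\ell,i}$ are unchanged.
\end{lemma}

\begin{proof}
When the state of $\theta^A$ is $Ah$, the next sublayer reads
\[
 R_\ell A^{-1}\frac{Ah}{\rho(Ah)}
 =\frac{\rho(h)}{\rho(Ah)}\,R_\ell\frac{h}{\rho(h)},
\]
and its output is multiplied by $A$. The same identity holds for $U$. Both
claims follow by induction on the layer.
\end{proof}

The model has \emph{sensitivity} $\Lambda\geq1$ on the prompt if the perturbed
pass is defined on the cube $\|s\|_\infty\leq1/\Lambda$ and satisfies there
\[
 |h_a(s)-h_a(s')|\leq\Lambda\rho_a\|s-s'\|_\infty,\qquad
 \|z_i(s)-z_i(s')\|\leq\Lambda\|s-s'\|_\infty.
\]
Every model has finite sensitivity on every prompt. The sensitivity is
\emph{analytic} if, in addition, each state has an expansion on that cube with
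\begin{equation}\label{eq:analytic}
 h_a(s)=h_a+\sum_{\alpha\neq0}c_{a,\alpha}s^\alpha,\qquad
 \sum_{\alpha\neq0}|c_{a,\alpha}|\Lambda^{-|\alpha|}\leq\rho_a,
\end{equation}
where $\alpha$ ranges over multi-indices. Both notions concern the original
model only. The next result gives two classes in which they are controlled as
the width grows.

\begin{proposition}[Sensitivity Bounds]\label{prop:sens}
Suppose that each sublayer is softmax attention or a feed-forward map
$u\mapsto W^{(3)}[\phi(W^{(1)}u+b^{(1)})\odot(W^{(2)}u+b^{(2)})]$, where
$\phi$ is SiLU or GELU. Suppose also that $\|Uv\|\leq\kappa|v|$ for all $v$.
\begin{enumerate}
\item[(a)] Assume that the attention scores are $u_i^\top Q_{ij}u_j$ with
$\|Q_{ij}\|_\op\leq\kappa$, and that the operator norms of the value--output
matrices of each sublayer sum to at most $\kappa$. Assume also
$\|W^{(j)}\|_\op\leq\kappa$, $\|b^{(j)}\|_\infty\leq\kappa$, and
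$\rho_a\geq1/\kappa$ at all sites of a prompt. Then the model has analytic
sensitivity on that prompt depending only on $\kappa$ and $L$.
\item[(b)] Fix $\kappa$, $L$, $T$, the head dimension, and $\eps_0>0$. Let the
vocabulary have size $d^{O(1)}$, and let each sublayer have $O(d)$ ungrouped
heads or neurons and no biases. Let $\|W_\ell\|_\op=O(d^{-1/2})$, and let the
matrices $R_\ell$ have independent $N(0,1)$ entries, independent of the other
weights. With probability tending to one as $d\to\infty$, the model has
sensitivity $(\log d)^{O(1)}$ on all prompts of length at most $T$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:sens} contains the proof. Part (b) is the usual fan-in
initialization written in the present units.

\subsection{Prescribed Spectra Under Norm Constraints}

Let $\Gamma$ be positive definite on $\R^m$, and let $\mu\in(0,\infty)^m$
satisfy $\lambda(\Gamma)\prec\mu$. Let $\mathcal L$ be a subspace of
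codimension at most $n$ in the symmetric $m\times m$ matrices. Define
\[
 K(\mathcal L)=\bigl\{M\in I+\mathcal L:
 \lambda(\Gamma^{1/2}M\Gamma^{1/2})\prec\mu\bigr\}.
\]
This set contains $I$. It is convex because the sum of the $j$ largest
eigenvalues is a convex function. It is compact, and its elements are positive
definite, because the eigenvalues in its definition lie in $[\mu_m,\mu_1]$.

For $M\in K(\mathcal L)$, let $g(M)$ be the largest distance between
consecutive contacts. Let $D(M)$ be the linear space of all $Y$ such that
$M\pm tY\in K(\mathcal L)$ for some $t>0$. The first lemma shows that a long
run without a contact leaves many directions free.

\begin{lemma}[Free Directions]\label{lem:face}
If $g=g(M)$, then $\dim D(M)\geq g(g+1)/2-1-n$.
\end{lemma}

\begin{proof}
Put $H=\Gamma^{1/2}M\Gamma^{1/2}$ and $\nu=\lambda(H)$. Let $j$ and $j+g$ be
consecutive contacts, and set $J=\{j+1,\ldots,j+g\}$. Then $\nu_J\prec\mu_J$,
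with strict inequality for every proper partial sum. Let $Z$ be a traceless
symmetric matrix supported on the span of the eigenvectors of $H$ indexed by
$J$. For small $t$, the spectrum of $H\pm tZ$ on that span is still majorized
by $\mu_J$. The other eigenvalues are unchanged, and on each side of $J$ they
are majorized by the corresponding part of $\mu$. Hence
$\lambda(H\pm tZ)\prec\mu$. These matrices $Z$ form a space of dimension
$g(g+1)/2-1$, and requiring $\Gamma^{-1/2}Z\Gamma^{-1/2}\in\mathcal L$ imposes
at most $n$ linear conditions.
\end{proof}

A Brownian motion with order $m^2$ free directions and fixed trace cannot stay
positive definite for much longer than $1/m$. It must therefore create new
contacts quickly, before any fixed quadratic form has had time to move far.

\begin{lemma}[Block Splitting]\label{lem:split}
If $m\geq4\sqrt{n+2}$, there is a finitely supported random
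$M\in K(\mathcal L)$ such that $g(M)\leq m/2$ and
\[
 \|w^\top(M-I)w\|_{L^q}\leq129\sqrt{q/m}\,|w|^2
 \qquad\text{for all }w\in\R^m,\ q\geq1.
\]
\end{lemma}

Appendix~\ref{app:split} gives the proof. Applying the lemma recursively
produces a tree of blocks. Blocks at one level act on orthogonal components of
a vector, so their combined error does not grow with their number.

\begin{theorem}[Schur--Horn Theorem with Norm Constraints]\label{thm:sh}
Let $\Sigma\succeq0$ be a $d\times d$ matrix with positive eigenvalues
$\lambda\in\R^p$, and let $\mu\in(0,\infty)^p$ satisfy $\lambda\prec\mu$. Let
$H_1,\ldots,H_n$ be symmetric matrices, and let $k\geq4\sqrt{n+2}$ be an
integer. There is a finitely supported random invertible matrix $A$ with the
following properties.
\begin{enumerate}
\item[(a)] The positive eigenvalues of $A\Sigma A^\top$ match $\mu$ at
resolution $k$.
\item[(b)] $\tr(AH_jA^\top)=\tr H_j$ for $j=1,\ldots,n$.
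\item[(c)] For all $v\in\R^d$ and $q\geq1$, with $C_0=450$,
\[
 \bigl\||Av|^2-|v|^2\bigr\|_{L^q}
 \leq\bigl(e^{C_0\sqrt{q/k}}-1\bigr)|v|^2.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sh}. The bound in (c) is independent of $d$,
$\lambda$, and $\mu$. The construction also gives
$\|A\|_\op^2\leq\mu_1/\lambda_p$ and $\|A^{-1}\|_\op^2\leq\lambda_1/\mu_p$.
Weight norms therefore change by bounded factors when the target is well
conditioned.

\subsection{Range of Orthogonally Invariant Measurements}

Theorem~\ref{thm:sh} controls fixed vectors, but the vectors $h_a(s^*)$ in
Lemma~\ref{lem:gain} depend on $A$. Controlling the entire family $h_a(s)$ at
once removes this dependence and yields the main result.

\begin{theorem}[Spectral Range]\label{thm:main}
There is a universal constant $C$ for which the following holds. Let
$\mathcal P_0$ and $\mathcal P$ be finite prompt sets with $N_0$ and $N\geq2$
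sites in total. Suppose that each prompt in $\mathcal P$ has at most $S$ sites
and that $\theta$ has sensitivity $\Lambda$ on it. Let $\Sigma\succeq0$ have
positive eigenvalues $\lambda\in\R^p$, and let $\mu\in(0,\infty)^p$ satisfy
$\lambda\prec\mu$. If $0<\eps\leq1/2$ and $k$ is an integer with
\begin{equation}\label{eq:k}
 k\geq C\bigl(\sqrt{N_0}+\Lambda^2\eps^{-2}\log N+\Lambda^2S\bigr),
\end{equation}
then there is an invertible $A$ such that:
\begin{enumerate}
\item[(i)] The positive eigenvalues of $A\Sigma A^\top$ match $\mu$ at
resolution $k$, and $\tr(A\Sigma^2A^\top)=\tr\Sigma^2$.
\item[(ii)] On $\mathcal P_0$, the states of $\theta^A$ are $Ah_a$. Its logits
and the arguments of all maps $F_{\ell,i}$ equal those of $\theta$.
\item[(iii)] On $\mathcal P$, the logits of $\theta^A$ are within $\eps$ of
those of $\theta$, and its state at $a$ is within $2\eps\rho_a$ of $Ah_a$.
\end{enumerate}
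If the sensitivity is analytic, the term $\Lambda^2S$ can be omitted. If only
(i) and (ii) are required, $k=\lfloor\sqrt{2N_0+4}\rfloor$ suffices.
\end{theorem}

Appendix~\ref{app:main} gives the proof. For a given $k$, the matrix $A$ is
drawn without reference to $\mathcal P$, and (iii) holds with probability at
least $1-1/N$. The set $\mathcal P$ can therefore be held out. It can also
consist of all prompts up to a given length.

For the random models of Proposition~\ref{prop:sens}(b), fix $0<\delta<1/2$.
The theorem permits exact agreement on $d^{2-4\delta}$ sites and logit error
$d^{-1/2+\delta}$ on every prompt of length at most $T$, at resolution
$d^{1-2\delta}(\log d)^{O(1)}=o(d)$. The last assertion of the theorem has an
explicit constant. For a model with 24 blocks of two sublayers, exact agreement
on ten prompts of 192 tokens gives $N_0=94{,}080$ and $k=433$, whatever the
width and the weights.

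To obtain consequences for measurements, let $\Sigma$ be the sample covariance
of the states at one layer on $\mathcal P_0$. By (ii), the covariance measured
in $\theta^A$ is exactly $A\Sigma A^\top$. Choose units in which
$\tr\Sigma=1$. For $0<\eta<1$ and $\tau>0$, define
\[
 r_\eta(\lambda)=\min\Bigl\{j:\sum_{i\leq j}\lambda_i\geq\eta\Bigr\},\qquad
 n_\tau(\lambda)=\#\{i:\lambda_i>\tau\}.
\]
The first is the dimension selected by the cumulative-variance comparator of
\citet{karasan}. The second counts eigenvalues above a trace-matched
threshold. Both are orthogonally invariant. So are the effective rank
$\exp(-\sum_i\lambda_i\log\lambda_i)$ and linear centered kernel alignment
(CKA) \citep{cka}.

\begin{corollary}[Range of Invariant Component Counts]\label{cor:counts}
Under the hypotheses of Theorem~\ref{thm:main}, a model $\theta^A$ satisfying
(ii) and (iii) can be chosen to have any one of the following properties.
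\begin{enumerate}
\item[(a)] Its count $r_\eta$ is within $k$ of a prescribed integer $j$ with
$1\leq j\leq r_\eta(\lambda)$.
\item[(b)] Its count $n_\tau$ is within $k$ of a prescribed integer $j$ with
$1\leq j<\sum_i\min\{1,\lambda_i/\tau\}$.
\item[(c)] Its effective rank is at most $2k$, and its linear CKA with the
original representation is at most $2\sqrt k\,\|\lambda\|_2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\nu$ match $\mu$ at resolution $k$. Then $r_\eta(\nu)$ and $r_\eta(\mu)$
lie in the same interval between contacts. Also, $\mu$ crosses $\tau$ inside at
most one such interval, so $|n_\tau(\nu)-n_\tau(\mu)|\leq k$. It remains to
choose $\mu$.

For (a), use $\mu=(1-t)\lambda+te_1$ with $0\leq t<1$. If
$j=r_\eta(\lambda)$, take $t=0$. Otherwise choose $t$ so that the $j$th partial
sum equals $\eta$.

For (b), the condition on $j$ implies $j<p$ and
$\sum_{i\leq j}\max\{\lambda_i,\tau\}<1$. Set $\mu_i=c\lambda_i$ for $i>j$ and
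$\mu_i=\max\{\lambda_i,\tau\}+t$ for $i\leq j$, where $c>0$ is small and $t>0$
makes the total one. Then $\lambda\prec\mu$ and $n_\tau(\mu)=j$.

For (c), use the target in (a) with $t\geq1/2$. The first $k$ entries of $\nu$
carry mass at least $t$. Hence $\|\nu\|_2\geq1/(2\sqrt k)$, and the effective
rank is at most $2k$ once $t$ is close enough to one. By (i), the CKA is
\[
 \frac{\tr(A\Sigma^2A^\top)}{\|\Sigma\|_\F\|A\Sigma A^\top\|_\F}
 =\frac{\|\lambda\|_2}{\|\nu\|_2}.\qedhere
\]
\end{proof}

\subsection{Limits of the Spectral Range}

The converse is not restricted to changes of coordinates. Consider two models
of width $d$ whose final normalized states $u,u'$ are unit vectors and whose
logits are $z=Uu$ and $z'=U'u'$. Nothing is assumed about how the states are
computed. Expectations refer to a common distribution of prompts, and logits
are compared in the Euclidean norm. Let $\lambda$ and $\lambda'$ be the spectra
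of $\Gamma=\E uu^\top$ and $\Gamma'=\E u'u'^\top$.

\begin{theorem}[Final-Layer Spectral Stability]\label{thm:converse}
Suppose that the $d$th largest eigenvalue $\sigma^2$ of $\E zz^\top$ is
positive. Suppose also that, for some $\gamma>0$, the vector
$\xi=\Gamma^{-1/2}u$ satisfies $\E|\xi^\top B\xi|\geq\gamma\|B\|_\F$ for every
symmetric $B$. If $\zeta=(\E|z-z'|^2)^{1/2}/\sigma<1$, then
\[
 \|\lambda'-\lambda\|_2\leq(1+3/\gamma)\,\zeta\,\|\lambda'\|_2.
\]
\end{theorem}

Apart from closeness of the logits, these hypotheses concern the first model
only. Three examples now show which features of Theorem~\ref{thm:main} are
necessary.

\begin{corollary}[Sharpness]\label{cor:sharp}
For every $d$, there are models with $\eps_0=0$ and $\Lambda=S=1$, together
with prompt distributions, for which every second model as above satisfies the
following.
\begin{enumerate}
\item[(a)] In the first example, there are $d^2$ prompts and $\lambda$ is
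flat. Equality of logits forces $\lambda'=\lambda$.
\item[(b)] In the second, there are $O(d^4)$ prompts and $\lambda$ is flat.
Logit error at most $1/(400\sqrt d)$ forces $\|\lambda'-\lambda\|_1\leq1/9$.
\item[(c)] In the third, $\lambda$ is any prescribed positive probability
vector, and necessarily $\lambda\prec\lambda'$.
\end{enumerate}
Consequently, the resolution in Theorem~\ref{thm:main} cannot be
$o(\sqrt{N_0})$. It cannot be $o(\eps^{-2})$ either, even when $N_0=0$ and $N$
is polynomial in $1/\eps$. The hypothesis $\lambda\prec\mu$ cannot be removed.
\end{corollary}

Both proofs are in Appendix~\ref{app:converse}. When $\Lambda$ and $S$ are
bounded and $N$ is polynomial in $d$, the two directions locate the same
worst-case thresholds. Up to constants and logarithms, these are $d^2$ exactly
verified sites and a logit tolerance of $d^{-1/2}$.

\section{Discussion and Limitations}

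Orthogonal invariance removes the dependence on an arbitrary rotation. It does
not make a spectral statistic stable under small changes of behavior. A report
that a layer needs many components to explain its variance is compatible with
a second model of the same architecture that needs at most about $k$. That
model has the same attention weights, neuron activations, and logits on the
measured data, and nearly the same logits on the held-out prompts.

Some measurements are unaffected. Statistics that are invariant under all
invertible linear maps, including canonical correlations and the fit of an
unregularized linear probe, are unchanged on $\mathcal P_0$. Inner products of
fixed unit vectors move by only $O(k^{-1/2})$. The spectrum changes because
these small movements accumulate over many pairs of states.

Several restrictions remain. One covariance matrix is prescribed at a time,
and the unembedding must be untied. The results concern the dimension selected
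by Karasan's comparator and do not determine the range of the resulting
projection score. Sharpness is in the worst case over models, so a particular
model may allow more, including flatter spectra. The dependence on $\Lambda$,
$S$, and $\log N$ is not claimed to be optimal.

The study is also purely theoretical. The constant in \eqref{eq:k} is large,
the bounds of Proposition~\ref{prop:sens} grow exponentially with depth, and
$\Lambda$ has not been estimated for trained checkpoints. The tolerance
guarantee therefore describes scaling with width and is not a numerical
prediction for current models. Nothing here shows that training selects the
constructed parameters.

\section{Conclusion}

For pre-normalized transformers with an untied unembedding, checking behavior
on finite prompt sets leaves every positive majorizing spectrum attainable at
the resolution \eqref{eq:k}. That resolution depends on the amount of
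verification, its tolerance, and the model's sensitivity, and not otherwise on
width. A claim that a spectral measurement is a property of the model function
should therefore state the precision to which the function is held fixed.

\appendix
\section{Proofs of the Main Technical Results}

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

\begin{proof}
Intersect $\mathcal L$ with the traceless matrices, and write $K$ and $D(M)$
for the corresponding objects. By Lemma~\ref{lem:face} with $n+1$ constraints,
\begin{equation}\label{eq:dim}
 g(M)>m/2\quad\Longrightarrow\quad\dim D(M)\geq m^2/8-(n+2)\geq m^2/16.
\end{equation}

\emph{The walk.} Any $M\in K$ is interior to $K\cap(M+D(M))$ relative to the
affine space $M+D(M)$. The space $D(\cdot)$ is constant on the interior of this
set and strictly smaller on its boundary. Let $\mathcal W_t$ be standard
Brownian motion in the symmetric matrices with the Frobenius inner product.
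Start at $M_0=I$ and follow the projection of $\mathcal W$ onto $D(M_0)$ until
that boundary is reached. Restart from the point reached, and stay put if
$D=\{0\}$. There are finitely many restarts. This defines $M_t\in K$ with
\[
 \Delta_t:=M_t-I=\int_0^tP_s\,d\mathcal W_s,
\]
where $P_s$ is the orthogonal projection onto $D(M_s)$. Its rank is
nonincreasing in $s$.

\emph{Gaussian comparison.} The following coupling is standard. Let
$\mathcal W'$ be an independent copy of $\mathcal W$ and put
$Y_t=\int_0^t(\mathrm{Id}-P_s)\,d\mathcal W'_s$. By L\'evy's characterization,
$\Delta_t+Y_t$ has the law of $\sqrt t\,G$, where $G$ is a standard Gaussian
symmetric matrix. Since $\E[Y_t\mid\mathcal W]=0$, Jensen's inequality gives
\begin{equation}\label{eq:convex}
 \E f(\Delta_t)\leq\E f(\sqrt t\,G)\qquad\text{for every convex }f.
\end{equation}
One can write $G=(Z+Z^\top)/2$, where $Z$ has independent standard normal
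entries. Hence $\E\|G\|_\op\leq\E\|Z\|_\op\leq2\sqrt m$
\citep[Theorem~7.3.1]{vershynin}.

\emph{Progress.} Since $\tr\Delta_t=0$, $M_t\succ0$, and $\tr M_t=m$,
\[
 \|\Delta_t\|_\F^2=\tr(\Delta_tM_t)\leq m\|\Delta_t\|_\op.
\]
The It\^o isometry, monotonicity of the rank, \eqref{eq:dim}, and
\eqref{eq:convex} now give
\[
 \frac{tm^2}{16}\,\Prob\{g(M_t)>m/2\}
 \leq\E\int_0^t\operatorname{rank}P_s\,ds
 =\E\|\Delta_t\|_\F^2\leq2m\sqrt{tm}.
\]
At $t=4096/m$, the probability on the left is at most $1/2$.

\emph{Moments.} Condition on $g(M_t)\leq m/2$. The variable $w^\top Gw$ is
centered normal with standard deviation $|w|^2$. By \eqref{eq:convex}, the
conditional $L^q$ norm of $w^\top\Delta_tw$ is at most
$2^{1/q}\sqrt{tq}\,|w|^2\leq128\sqrt{q/m}\,|w|^2$. Finally, round $M_t$ to a
finite $m^{-1/2}$-net, in operator norm, contained in the bounded set
$\{M\in K:g(M)\leq m/2\}$. This adds at most $m^{-1/2}|w|^2$.
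\end{proof}

\subsection{Proof of Theorem~\ref{thm:sh}}\label{app:sh}

\begin{proof}
The construction maintains an invertible matrix $A$ that satisfies (b),
preserves the range of $\Sigma$, and is the identity on its kernel. It also
maintains a partition of $\{1,\ldots,p\}$ into intervals $J$, and an orthogonal
decomposition of the range of $\Sigma$ into spaces $E_J$ of dimension $|J|$.
Each $E_J$ is invariant under $A\Sigma A^\top$, and the restriction $\Gamma_J$
satisfies $\lambda(\Gamma_J)\prec\mu_J$. Initially $A=I$ and there is one
interval.

Choose $j_0\geq1$ with $2^{j_0}k\geq p$, and run stages
$j=j_0,j_0-1,\ldots,1$. Before stage $j$, every interval has length at most
$2^jk$. Let $\Pi_J$ be the orthogonal projection onto $E_J$. For each interval
with $|J|>2^{j-1}k$, apply Lemma~\ref{lem:split} on $E_J$ to $\Gamma_J$,
$\mu_J$, and
\[
 \mathcal L_J=\bigl\{Y:\tr(H_iA^\top\Pi_JY\Pi_JA)=0
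 \text{ for }i=1,\ldots,n\bigr\}.
\]
The lemma applies because $|J|>k\geq4\sqrt{n+2}$. Call the result $M_J$.
Multiply $A$ on the left by the matrix that equals $M_J^{1/2}$ on each
processed $E_J$ and the identity on their orthogonal complement.

The update adds $\sum_JA^\top\Pi_J(M_J-I)\Pi_JA$ to $A^\top A$, so (b) is
preserved. It replaces $\Gamma_J$ by $M_J^{1/2}\Gamma_JM_J^{1/2}$, which has
the same spectrum as $\Gamma_J^{1/2}M_J\Gamma_J^{1/2}$. Cut $J$ at the contacts
of this spectrum with $\mu_J$, and cut $E_J$ into the corresponding spans of
eigenvectors of the new restriction. All maintained properties hold again, and
every interval now has length at most $2^{j-1}k$. After stage $1$, property (a)
follows. Only finitely many outcomes are possible.

For (c), fix $v$. Let $X$ and $X'$ be the values of $|Av|^2$ before and after
stage $j$, and put $w_J=\Pi_JAv$ before the stage. Then
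\[
 X'-X=\sum_Jw_J^\top(M_J-I)w_J,\qquad\sum_J|w_J|^2\leq X.
\]
Set $x_j=129\sqrt{q/(2^{j-1}k)}$. By Lemma~\ref{lem:split} and Minkowski's
inequality, the $L^q$ norm of $X'-X$ conditional on the earlier stages is at
most $x_jX$. Hence
\[
 \bigl\|X'-|v|^2\bigr\|_{L^q}+|v|^2
 \leq(1+x_j)\Bigl(\bigl\|X-|v|^2\bigr\|_{L^q}+|v|^2\Bigr).
\]
Since $\sum_jx_j\leq129(1-2^{-1/2})^{-1}\sqrt{q/k}\leq450\sqrt{q/k}$,
iteration proves (c).

The stated bounds on $A$ and $A^{-1}$ follow because, on the range of $\Sigma$,
$\lambda_pAA^\top\preceq A\Sigma A^\top\preceq\lambda_1AA^\top$ and the middle
matrix has its spectrum in $[\mu_p,\mu_1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Use the $n=N_0+1$ constraint matrices $\Sigma^2$ and $h_ah_a^\top$, where $a$
ranges over the sites of $\mathcal P_0$. Let $A$ be given by
Theorem~\ref{thm:sh}. Then (i) holds, and Lemma~\ref{lem:gain} gives (ii).

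For (iii), put $B=A^\top A-I$, $q=3\log N$, $\omega=\eps/\Lambda$, and
$\beta(m)=e^{C_0\sqrt{m/k}}-1$. Polarization of Theorem~\ref{thm:sh}(c) for
unit vectors, followed by scaling, gives
\begin{equation}\label{eq:bilinear}
 \|v^\top Bw\|_{L^m}\leq\beta(m)|v||w|\qquad(m\geq1).
\end{equation}
For a site $a$ of $\mathcal P$, write $\delta_a(s)=h_a(s)-h_a$ and define
\[
 \Phi_a=\sup_{\|s\|_\infty\leq\omega}|h_a(s)^\top Bh_a(s)|,\qquad
 \Psi_a=\sup_{\|s\|_\infty\leq\omega}|\delta_a(s)^\top B\delta_a(s)|.
\]
Take $C$ large enough that $k\geq C_0^2(q+S)$. The first step is to prove, with
a universal constant $C_1$, that
\begin{equation}\label{eq:sup}
 \|\Phi_a\|_{L^q}\leq C_1\rho_a^2\,\frac{\sqrt q+\eps\sqrt S}{\sqrt k},
 \qquad
 \|\Psi_a\|_{L^q}\leq C_1\eps^2\rho_a^2\sqrt{\frac{q+S}{k}}.
\end{equation}

\emph{Chaining.} Subdivide the cube $\|s\|_\infty\leq\omega$ dyadically. At
level $j\geq1$ there are at most $2^{jS}$ subcubes, and the center of each is
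at distance $2^{-j}\omega$ from the center of its parent. Let $V_j$ be the set
of increments of $h_a(\cdot)$ from a parent center to a child center, and let
$V_0=\{h_a\}$. Every $h_a(s)$ equals $\sum_{j\geq0}v_j$ for some $v_j\in V_j$.
Vectors in $V_j$ have norm at most $t_j$, where $t_0=\rho_a$ and
$t_j=2^{-j}\eps\rho_a$ for $j\geq1$.

For $j,l\geq0$, take $m=q+(j+l)S$. Bounding the $m$th power of a maximum by the
sum of the $m$th powers and using \eqref{eq:bilinear} gives
\[
 \Bigl\|\max_{v\in V_j,\,w\in V_l}|v^\top Bw|\Bigr\|_{L^q}
 \leq2^{(j+l)S/m}\beta(m)t_jt_l\leq2\beta(m)t_jt_l.
\]
The inequality $e^x-1\leq xe^x$ gives $\beta(q)\leq eC_0\sqrt{q/k}$ and
\[
 \beta(m)\leq C_0\sqrt{\frac{q+S}{k}}\,\sqrt{1+j+l}\;e^{\sqrt{1+j+l}}.
\]
The last two factors are summable against $2^{-j-l}$. Summing over all $j,l$
bounds $\Phi_a$, and summing over $j,l\geq1$ bounds $\Psi_a$. This proves
\eqref{eq:sup}.

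\emph{The analytic case.} Put $v_0=h_a$ and
$v_\alpha=\omega^{|\alpha|}c_{a,\alpha}$. By \eqref{eq:analytic},
$\sum_{\alpha\neq0}|v_\alpha|\leq\eps\rho_a$. On the cube,
$h_a(s)=\sum_\alpha(s/\omega)^\alpha v_\alpha$, with coefficients of absolute
value at most one. Minkowski's inequality and \eqref{eq:bilinear} give
$\|\Phi_a\|_{L^q}\leq\beta(q)(1+\eps)^2\rho_a^2$ and
$\|\Psi_a\|_{L^q}\leq\beta(q)\eps^2\rho_a^2$. Thus \eqref{eq:sup} holds with
$S=0$, and $S$ may be replaced by zero throughout the proof.

\emph{The forward pass.} For large $C$, \eqref{eq:k} and \eqref{eq:sup} imply
$\|\Phi_a\|_{L^q}\leq\omega\rho_a^2/(8e)$ and
$\|\Psi_a\|_{L^q}\leq\eps^2\rho_a^2/e$. By Markov's inequality, with
probability at least $1-2Ne^{-q}\geq1-1/N$, all sites of $\mathcal P$ satisfy
\[
 \Phi_a\leq\omega\rho_a^2/8,\qquad\Psi_a\leq\eps^2\rho_a^2.
\]
Fix such an outcome and a prompt in $\mathcal P$. Suppose inductively that the
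entries of $s^*$ at layers before that of $a$ have absolute value at most
$\omega$. Then $h=h_a(s^*)$ is one of the vectors in the definition of
$\Phi_a$, and $|h-h_a|\leq\eps\rho_a$. Since $\rho$ is $1$-Lipschitz,
$\rho(h)\geq\rho_a/2$. Therefore
\[
 \left|\frac{\rho(Ah)^2}{\rho(h)^2}-1\right|
 =\frac{|h^\top Bh|}{\rho(h)^2}\leq\frac{\omega}{2}\leq\frac14,
\]
which gives $|s_a^*|\leq\omega$. Hence $\|s^*\|_\infty\leq\omega$. By
Lemma~\ref{lem:gain}, the logits change by at most $\Lambda\omega=\eps$. The
new state differs from $Ah_a$ by $A\delta_a(s^*)$, and
\[
 |A\delta_a(s^*)|^2\leq|\delta_a(s^*)|^2+\Psi_a\leq2\eps^2\rho_a^2.
\]
This proves (iii).

\emph{Exact constraints only.} Let $\Gamma$ be the restriction of $\Sigma$ to
its range. Take $A=M^{1/2}$ on that range and the identity on the kernel. The
$N_0+1$ constraints define a subspace $\mathcal L$ of admissible values of
$M-I$. Let $M$ be an extreme point of $K(\mathcal L)$. Then $D(M)=\{0\}$, so
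Lemma~\ref{lem:face} gives $g(M)^2\leq2N_0+4$. Properties (i) and (ii) follow
as before.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sens}}\label{app:sens}

\begin{proof}
(a) For a scalar or vector power series $f=\sum_\alpha c_\alpha s^\alpha$ and a
radius $\omega>0$, put
\[
 \|f\|_\omega=\sum_\alpha|c_\alpha|\omega^{|\alpha|},\qquad
 [f]=\|f-f(0)\|_\omega.
\]
This norm is submultiplicative under multiplication by scalar series, inner
products, and entrywise products. Suppose that the inputs to an operation
satisfy $[\cdot]\leq t$, where $\omega\leq t$ and $t$ is sufficiently small in
terms of $\kappa$. Each of the three operations below then has outputs with
$[\cdot]=O(t)$, with constants depending only on $\kappa$.

For normalization, write $h_a(s)=h_a+\delta$. The output is
$(1+s_a)(1+y)^{-1/2}(h_a+\delta)/\rho_a$, where
$y=(2h_a^\top\delta+\delta^\top\delta)/\rho_a^2$ has
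$\|y\|_\omega\leq2\kappa t+\kappa^2t^2$. The binomial series gives the claim.

For attention, fix a head and a query position. The score changes $y_j$ have
norm $O(t)$. The attention weights are
\[
 \pi_j(s)=\frac{\pi_j(0)e^{y_j}}{\sum_l\pi_l(0)e^{y_l}},
\]
and the denominator is within $O(t)$ of one. Thus $[\pi_j]=O(t)\pi_j(0)$. Since
$\sum_j\pi_j(0)=1$, the weighted average of the inputs has $[\cdot]=O(t)$,
independently of the context length. Summing over heads uses the bound on the
value--output matrices.

For a feed-forward map, $\phi'$ is holomorphic and bounded on the strip
$|\operatorname{Im}x|\leq1$. By Cauchy's estimate, the Taylor coefficients of
$\phi$ of positive order are uniformly bounded at all real points. Both factors
of the entrywise product therefore have $[\cdot]=O(t)$. Their constant terms
have bounded entries, and $|x\odot y|\leq\|x\|_\infty|y|$ gives the claim.

By induction on the layer, there is a radius $\omega\leq1$, depending only on
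$\kappa$ and $L$, for which $[h_a]\leq1/\kappa\leq\rho_a$ at all sites and
$[u_{L,i}]\leq1/\kappa$. Take $\Lambda=2/\omega$. Then \eqref{eq:analytic}
holds. On the cube of radius $\omega/2$,
\[
 |s^\alpha-s'^\alpha|
 \leq|\alpha|(\omega/2)^{|\alpha|-1}\|s-s'\|_\infty
 \leq\omega^{|\alpha|-1}\|s-s'\|_\infty,
\]
which gives both Lipschitz bounds.

(b) Work on the cube $\|s\|_\infty\leq1$, whose dimension is bounded. Suppose
that the states at layer $\ell$ are $(\log d)^{O(1)}$-Lipschitz in $s$ for all
prompts. The map $h\mapsto h/\rho(h)$ is $\eps_0^{-1/2}$-Lipschitz, so the same
holds for the perturbed normalized states $u_a(s)$. These have norm at most two
and are independent of $R_\ell$.

Take a $1/d$-net of the cube. There are $d^{O(1)}$ choices of prompt, position,
net point, and coordinate. A Gaussian union bound gives
$\|R_\ell u_a(s)\|_\infty=O(\sqrt{\log d})$ on the net with probability tending
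to one. The bound $\|R_\ell\|_\op=O(\sqrt d)$, which also holds with
probability tending to one, extends this estimate to the whole cube.

Each head or neuron is a fixed smooth function of its own bounded group of
these coordinates, and its derivative grows at most polynomially. Hence
$F_{\ell,i}$ is $(\log d)^{O(1)}$-Lipschitz on a box containing all its
arguments. Since $\|W_\ell\|_\op\|R_\ell\|_\op=O(1)$, the induction continues
to layer $\ell+1$. The bounds $\rho_a\geq\sqrt{\eps_0}$ and
$\|Uv\|\leq\kappa|v|$ complete the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:converse} and
Corollary~\ref{cor:sharp}}\label{app:converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The matrix $U\Gamma^{1/2}$ has full column rank and smallest singular value
$\sigma$. Applying its pseudoinverse to $z-z'$ gives a matrix $Y$ with
$\E|\xi-Yu'|^2\leq\zeta^2$. If $\Gamma'$ were singular, $Yu'$ would lie in a
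fixed proper subspace almost surely, and this error would be at least one. Thus
$\xi'=\Gamma'^{-1/2}u'$ is defined.

Let $P=\E\xi'\xi^\top$. The least-squares error in predicting $\xi$ linearly
from $\xi'$ is $d-\|P\|_\F^2$, so this quantity is at most $\zeta^2$. The
reverse residual $w=\xi'-P\xi$ satisfies $\E ww^\top=I-PP^\top$, and hence
$\E|w|^2\leq\zeta^2$ as well.

Put $Z=\Gamma'^{1/2}P$. Then $Z\xi=u'-\Gamma'^{1/2}w$. Because
$|u'|^2=1=\xi^\top\Gamma\xi$,
\[
 \xi^\top(Z^\top Z-\Gamma)\xi=-2\xi'^\top\Gamma'w+w^\top\Gamma'w.
\]
The Cauchy--Schwarz inequality gives
$\E|\xi'^\top\Gamma'w|\leq\zeta\|\Gamma'\|_\F$. Also,
$\E w^\top\Gamma'w\leq\zeta^2\|\Gamma'\|_\op\leq\zeta\|\Gamma'\|_\F$. Therefore
\[
 \|Z^\top Z-\Gamma\|_\F\leq3\zeta\|\Gamma'\|_\F/\gamma.
\]
The matrix $\Gamma'-ZZ^\top$ is positive semidefinite with trace
$\E w^\top\Gamma'w$, so its Frobenius norm is at most $\zeta\|\Gamma'\|_\F$.
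The matrices $Z^\top Z$ and $ZZ^\top$ have the same spectrum. Two applications
of the Hoffman--Wielandt inequality
$\|\lambda(H)-\lambda(H')\|_2\leq\|H-H'\|_\F$ finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
In each example, take $L=0$, one-token prompts, unit embeddings, and $U$ with
orthonormal columns. Then $\Lambda=S=1$.

(a) Use the $d^2$ embeddings $e_i$ and $(e_i\pm e_j)/\sqrt2$ for $i<j$, with
equal probabilities. Then $\Gamma=I/d$. A quadratic form that vanishes on these
vectors is zero, so $\gamma>0$. Apply Theorem~\ref{thm:converse} with
$\zeta=0$.

(b) There is an $8$-wise independent distribution of unbiased sign vectors in
$\{\pm1\}^d$ supported on $O(d^4)$ points \citep{abi}. With probability $1/2$,
draw such a vector and divide it by $\sqrt d$. Otherwise draw a uniformly
random $e_i$. Again $\Gamma=I/d$, so $\xi=\sqrt d\,u$ and $\sigma^2=1/d$.

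On the sign vectors, $X=\xi^\top B\xi$ is a polynomial of degree two whose first
four moments agree with those under independent signs. Bonami's lemma gives
$\E X^4\leq81(\E X^2)^2$ \citep[Section~9.1]{odonnell}. By H\"older's
inequality,
\[
 \E|X|\geq\tfrac19(\E X^2)^{1/2}
 \geq\tfrac{\sqrt2}{9}\Bigl(\sum_{i\neq j}B_{ij}^2\Bigr)^{1/2}.
\]
On the coordinate vectors, $\E|X|=\sum_i|B_{ii}|$. The mixture therefore
satisfies the hypothesis with $\gamma=1/13$. With $\zeta\leq1/400$,
Theorem~\ref{thm:converse} gives $\|\lambda'-\lambda\|_2\leq\|\lambda'\|_2/10$.
Hence $\|\lambda'-\lambda\|_2\leq\|\lambda\|_2/9=1/(9\sqrt d)$, and
$\|\lambda'-\lambda\|_1\leq1/9$.

(c) Use the embeddings $e_i$ with probabilities $\lambda_i$. Then
$\Gamma'=\sum_i\lambda_iu_i'u_i'^\top$ has the same spectrum as the Gram matrix
of the vectors $\sqrt{\lambda_i}\,u_i'$. The diagonal of that matrix is
$\lambda$, and the spectrum of a symmetric matrix majorizes its diagonal.

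For the consequences, let $d$ be even and $\Sigma=I/d$. Let half the entries of
$\mu$ equal $3/(2d)$ and half equal $1/(2d)$. If
$\nu=\lambda(A\Sigma A^\top)$ matches $\mu$ at resolution $k\leq d/8$, then
\eqref{eq:l1} gives $\|\nu-\lambda\|_1\geq3/8$.

In these examples, $\theta^A$ has normalized state $Ah/|Ah|$ and logits
$Uh/|Ah|$. Logit error at most $\eps\leq1/400$ therefore implies
$\bigl||Ah|^2-1\bigr|\leq3\eps$. Thus $\Gamma'$ is within $3\eps$ of
$A\Sigma A^\top$ in trace norm, and Lidskii's inequality gives
$\|\lambda'-\nu\|_1\leq3\eps$. This contradicts (a) when $\eps=0$, and it
contradicts (b) when $\eps=1/(400\sqrt d)$. Hence $k>d/8$ in both cases, which
is of order $\sqrt{N_0}$ in the first and $\eps^{-2}$ in the second.

Finally, in (c) with $\Sigma=\Gamma$, exact agreement gives
$\Gamma'=A\Sigma A^\top$. Any matched target then satisfies
$\lambda\prec\lambda'\prec\mu$.
\end{proof}

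\end{document}
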